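\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\B}{\mathbf B}
\newcommand{\G}{\mathbf G}
\newcommand{\W}{\mathbf W}
\newcommand{\bS}{\mathbf S}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
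\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title[Maximum-type statistics and the entire spectrum]{Asymptotic independence of maximum-type statistics and the entire spectrum of a large sample covariance matrix with smooth iid data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bS$ be the sample covariance matrix of $n$ observations of a $p$-dimensional vector with iid standardized components. We assume that $p$ lies between two positive powers of $n$ and that the components have a finite moment of some order greater than four. For components with a sufficiently smooth density, we prove that every maximum of quantities that each involve a bounded number of components is asymptotically independent of the entire spectrum of $\bS$, uniformly over all measurable functions of the eigenvalues. In particular, under its usual moment condition, the Poisson limit of the largest off-diagonal entries then holds conditionally on all eigenvalues. Without smoothness, asymptotic independence holds for linear spectral statistics with $C^2$ test functions and, if $p/n$ has a positive finite limit, for the largest eigenvalue, but it can fail for the entire spectrum. The moment exponent four cannot be lowered. The proof combines a theorem of Bourgain on events of bounded influence with a new smoothing inequality for singular values.
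\end{abstract}
\maketitle

\section{Introduction}

Two families of tests for independence are widely used in high dimension. Spectral tests use a function of the eigenvalues of the sample covariance matrix, such as the Frobenius norm, the log-determinant or the largest eigenvalue \cite{LW,BS,Johnstone}. Maximum-type tests compute a measure of association for every pair of components and keep the largest values. The measure may be a covariance, a correlation or a rank correlation \cite{Jiang,HMY,HCL,DHS}. The first family responds to dependence spread over many pairs, the second to dependence carried by a few. To combine tests from both families at a prescribed level, one needs their joint null distribution. This problem has mostly been treated one pair of statistics at a time. Here we solve it for all such pairs at once, provided the data have a smooth density.

Let $\X=(X_{it})$ be a $p\times n$ matrix of iid copies of a random variable $X$ with $\E[X]=0$ and $\E[X^2]=1$. The columns are the observations, and the row $\X_i$ collects the values of the $i$th component. We write
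\[
\bS=(S_{ij})=n^{-1}\X\X^\top
\]
and denote by $\bl$ the vector of eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\bS$. The largest off-diagonal entries are described by the point process
\begin{equation}\label{eq:Nn}
N_n=\sum_{i<j}\varepsilon_{d_p(\sqrt n S_{ij}-d_p)},\qquad
d_p=\sqrt{2\log\tilde p}-\frac{\log\log\tilde p+\log4\pi}{2\sqrt{2\log\tilde p}},\qquad \tilde p=\binom p2,
\end{equation}
where $\varepsilon_x$ is the point mass at $x$. Under moment conditions matched to the growth of $p$, this process has a Poisson limit \cite{HMY}. Heiny and Kleemann \cite{HK} proved that it is asymptotically independent of one spectral statistic, $\tr(\bS^2)$, if in addition $X$ has more than four moments.

We show that neither side of this result depends on the particular statistic. Suppose that $X$ has more than four moments and a smooth density, and that $p$ grows polynomially in $n$; see (C1) and (C2) below. A special case of our main result, Theorem~\ref{thm:main}, reads
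\begin{equation}\label{eq:intro}
\sup_{h,x,A}\Big|\P\Big(\max_{i<j}h(\X_i,\X_j)\le x,\ \bl\in A\Big)-\P\Big(\max_{i<j}h(\X_i,\X_j)\le x\Big)\P(\bl\in A)\Big|\to0 .
\end{equation}
The supremum runs over all measurable functions $h$, all $x\in\R$ and all Borel sets $A$. No limit law is assumed for either statistic. The set $A$ may involve all eigenvalues at arbitrary precision, including individual gaps. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}
\hline
Spectral statistic & Extremes & Conditions & Reference\\ \hline\hline
$\tr(\bS^2)$ & $N_n$ & moments matched to $p$ & \cite{HK}\\ \hline
linear, $C^2$ test function & any maximum-type & (C1) & Thm.~\ref{thm:rough}\\ \hline
$\lambda_1$ & any maximum-type & (C1), $\lim p/n\in(0,\infty)$ & Thm.~\ref{thm:rough}\\ \hline
any function of $\bl$ & any maximum-type & (C1), (C2) & Thm.~\ref{thm:main}\\ \hline
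\end{tabular}
\medskip
\caption{Pairs that are asymptotically independent.}\label{tab}
\end{table}

\subsection{Related literature on sums, maxima and spectra}
Asymptotic independence of the sum and the maximum was proved for iid sequences in \cite{CT} and for strongly mixing sequences in \cite{Hsing}. For the entries of sample covariance or correlation matrices, sums of squares and maxima were treated in \cite{LX,FJLX}, and $U$-statistics of fixed order in \cite{HXWP}. The paper \cite{HK} passes from the maximum to the point process $N_n$, and \cite{Shi} formulates a general principle for sum--maximum independence. These works concern explicit sums. We are not aware of an earlier result for the entire spectrum.

We borrow three ideas from other areas. The first is Bourgain's description of Boolean functions of bounded total influence, developed for the study of sharp thresholds \cite{Bourgain,OD}. The second is the reverse heat flow of \cite{EPRSY}, which approximates a smooth law by one with a small Gaussian component. The third is that Gaussian noise turns closeness of two spectra into closeness in total variation. Chen and Li \cite{CL} use this to compare spectra with that of the Gaussian orthogonal ensemble after a fixed amount of noise, relying on homogenization of Dyson Brownian motion. Our smoothing inequality, Theorem~\ref{thm:smooth}, allows the noise to vanish polynomially and has a short proof by divided differences.

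\subsection{Structure of this paper}
Section~\ref{sec:main} states the results. Section~\ref{sec:strategy} explains the proof of the main theorem and presents its three ingredients, and Section~\ref{sec:test} gives consequences for testing. Section~\ref{sec:proofs} contains the proofs, which rely on the lemmas of Section~\ref{sec:aux}.

\subsection{Notation}
Limits are taken as $n\to\infty$. We put $m=\min(p,n)$ and $M=\max(p,n)$. For a $p\times n$ matrix $A$, the vector $\sigma(A)$ lists the singular values $\sigma_1(A)\ge\dots\ge\sigma_m(A)$, and $A_J$ consists of the rows with index in $J$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm. The total variation distance between the laws of two random elements is denoted by $\dtv$.

\section{Main results}\label{sec:main}

The law of $X$ is fixed, with mean zero and variance one. We use two conditions.
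\begin{enumerate}
\item[(C1)] There are $\alpha>4$ and $\delta\in(0,1)$ such that $\E[|X|^\alpha]<\infty$ and $n^\delta\le p\le n^{1/\delta}$.
\item[(C2)] $X$ has a density $f\in C^\infty(\R)$ with $\E[|f^{(j)}(X)/f(X)|^q]<\infty$ for all $j,q\ge1$.
\end{enumerate}
Condition (C2) holds for the standardized normal, Student, logistic and lognormal laws. It also holds whenever $X$ is the sum of an arbitrary variable and an independent nondegenerate normal one. It excludes, for example, uniform, exponential and discrete laws.

\subsection{Maximum-type statistics and their influence}
We need only one property of extremes: few rows can be decisive for them.

\begin{definition}
Let $\X^{(i)}$ arise from $\X$ by replacing the $i$th row with an independent copy. The \emph{total influence} of an event $\cE=\{\X\in\mathcal B\}$ is
\[
\Inf(\cE)=\sum_{i=1}^p\P\big(\one_{\mathcal B}(\X)\ne\one_{\mathcal B}(\X^{(i)})\big).
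\]
A point process $\Xi=\sum_e\varepsilon_{H_e}$ has \emph{order $r$} if $(H_e)$ is a finite family of real random variables, each a measurable function of at most $r$ given rows of $\X$. We then call $\max_eH_e$ a \emph{maximum-type statistic} of order $r$.
\end{definition}

The entries of $\X$ and the diagonal of $\bS$ give processes of order one. Covariances, correlations, rank correlations and distances between rows give processes of order two. The norms of the $r\times r$ principal submatrices of $\bS$ give a process of order $r$.

\begin{lemma}\label{lem:inf}
Let $\Xi$ have order $r$, let $B_1,\dots,B_k$ be Borel sets and let $l_1,\dots,l_k\in\{0,\dots,l\}$. Then
\begin{equation}\label{eq:event}
\cE=\{\Xi(B_1)\le l_1,\dots,\Xi(B_k)\le l_k\}
\end{equation}
satisfies $\Inf(\cE)\le2r(l+1)$.
\end{lemma}

\begin{proof}
If $\cE$ fails, some $B_j$ contains $l_j+1$ of the points. These points involve at most $r(l+1)$ rows, and resampling any other row leaves them in place. With $\cE=\{\X\in\mathcal B\}$, this gives $\sum_i\P(\X\notin\mathcal B,\X^{(i)}\in\mathcal B)\le r(l+1)$. The opposite transition has the same probability, since $(\X,\X^{(i)})$ is exchangeable.
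\end{proof}

\subsection{Joint behavior of maximum-type statistics and the spectrum}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Assume {\rm(C1)} and {\rm(C2)}. For every $K>0$,
\[
\sup_{\cE:\ \Inf(\cE)\le K}\ \sup_{A\ \mathrm{Borel}}\big|\P(\cE\cap\{\bl\in A\})-\P(\cE)\,\P(\bl\in A)\big|\to0 .
\]
Equivalently, $\E|\P(\cE\mid\bl)-\P(\cE)|\to0$ uniformly over all events with $\Inf(\cE)\le K$.
\end{theorem}

By Lemma~\ref{lem:inf}, the theorem applies uniformly to all events \eqref{eq:event} with fixed $r$ and $l$. This gives \eqref{eq:intro}, and the same statement for any fixed number of upper order statistics. Under (C1) and (C2), every limit theorem for such statistics therefore remains true conditionally on $\bl$. We record the case of \eqref{eq:Nn}.

\begin{corollary}\label{cor:poisson}
Assume {\rm(C1)} and {\rm(C2)}, and suppose that $\E[|X|^s]<\infty$ and $p=O(n^{(s-2)/4})$ for some $s>2$. Let $N$ be a Poisson process on $\R$ with intensity $e^{-x}dx$. For bounded intervals $B_1,\dots,B_k$ and integers $l_1,\dots,l_k\ge0$,
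\[
\P\big(N_n(B_1)\le l_1,\dots,N_n(B_k)\le l_k\mid\bl\big)\to\P\big(N(B_1)\le l_1,\dots,N(B_k)\le l_k\big)
\]
in probability. Moreover, for every $x\in\R$,
\[
\P\Big(\max_{i<j}d_p(\sqrt nS_{ij}-d_p)\le x\ \Big|\ \bl\Big)\to\exp(-e^{-x})\qquad\text{in probability.}
\]
\end{corollary}

\begin{proof}
The unconditional limits are \cite[Theorem~3.2 and Corollary~3.3]{HMY}. Now apply Lemma~\ref{lem:inf} and Theorem~\ref{thm:main}.
\end{proof}

For the most common spectral statistics no density is needed. Put $\tilde\lambda_j=(n\lambda_j-M)/\sqrt{np}$ for $j\le m$. On this scale the spectrum has width of order one for all ratios $p/n$.

\begin{theorem}\label{thm:rough}
Assume {\rm(C1)}. Let $f_1,\dots,f_d\in C^2(\R)$, and let $Z_n$ be the vector with coordinates $\sum_{j\le m}f_l(\tilde\lambda_j)$, $l=1,\dots,d$. If $p/n$ has a limit in $(0,\infty)$, the coordinate $n^{2/3}\lambda_1$ may be added. Then, for every $K>0$,
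\[
\sup_{\cE:\ \Inf(\cE)\le K}\ \sup_h\big|\Cov\big(h(Z_n),\one_\cE\big)\big|\to0,
\]
where $h$ ranges over all $1$-Lipschitz functions with values in $[0,1]$.
\end{theorem}

For the entire spectrum, on the other hand, some regularity of the law of $X$ is indispensable.

\begin{proposition}\label{prop:counter}
There is a bounded random variable $X$ without atoms, with mean zero and variance one, that has the following property. For all $p,n\ge2$ with $p\ne n$ and all $x\in\R$, the event $\{\max_{i<j}S_{ij}\le x\}$ coincides almost surely with $\{\tr(\bS^2)\in A\}$ for some Borel set $A$.
\end{proposition}

\begin{remark}
(a) The largest entry has a Gumbel limit for this $X$, so the conclusion of Theorem~\ref{thm:main} fails. We do not know whether (C2) can be weakened to the existence of a density.

(b) The exponent four in (C1) cannot be lowered. A standardized Student law with $\nu\in(2,4)$ degrees of freedom satisfies (C2). For $p=n$, however, $n\lambda_1/\max_{i,t}X_{it}^2\to1$ in probability, and the normalized maximum has a Fr\'echet limit \cite{ABP,HM}.

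(c) Up to centering, the standardized Frobenius norm of \cite{HK} is a linear combination of $\sum_j\tilde\lambda_j$ and $\sum_j\tilde\lambda_j^2$ with bounded coefficients. Hence Theorem~\ref{thm:rough} contains the independence statement of \cite{HK} when $p\ge n^\delta$. The more slowly growing dimensions allowed there are not covered here.
\end{remark}

\subsection{Main challenges in the proof of Theorem~\ref{thm:main}}\label{sec:strategy}
The proofs in \cite{FJLX,HK} have two steps. Inclusion--exclusion reduces the problem to finitely many exceedances, and the summands that share a row with these exceedances are shown to be negligible. Both steps have to be replaced.

For a general maximum there are no tail asymptotics to control an inclusion--exclusion series. We use instead the following criterion, which is a consequence of Bourgain's theorem \cite{Bourgain}. For a measurable function $F$ of $\X$ with values in $[0,1]$, put
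\[
\Delta_r(F)=\E\Big[\max_{|J|\le r}\big|\E[F\mid\X_J]-\E[F]\big|\Big].
\]

\begin{theorem}\label{thm:crit}
For all $K,\epsilon>0$ there is an integer $r=r(K,\epsilon)$ with the following property. If $\X$ is any random matrix with iid rows, $F$ is a measurable function of $\X$ with values in $[0,1]$, and $\Inf(\cE)\le K$, then
\[
|\Cov(F,\one_\cE)|\le\epsilon+8^r\Delta_r(F).
\]
\end{theorem}

It remains to show that even the most atypical $r$ rows of the sample hardly change the probability of a spectral event.

\begin{theorem}\label{thm:rows}
Assume {\rm(C1)} and {\rm(C2)}. For every $r\ge1$ there are $c,C>0$ such that $\Delta_r(F)\le Cm^{-c}$ for all measurable functions $F$ of $\bl$ with values in $[0,1]$.
\end{theorem}

This is the main difficulty. The value of a measurable function of $\bl$ may change completely when one row is replaced, so only its law can be stable. By (C2), we may assume that $\X$ is a multiple of $\Y+\sqrt\tau\,\G$, where $\G$ has iid standard normal entries and $\tau$ is a small negative power of $m$. We treat the rows $\Y_J$ and $\G_J$ separately.

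The usual Gaussian estimate controls total variation by $\tau^{-1/2}$ times the Euclidean distance between two vectors of singular values. This is too weak for the replacement of whole rows, because it ignores cancellation between the displacements of neighboring singular values. We therefore compare partial sums, that is, Ky Fan norms:
\[
D(A,A')=\frac1{\sqrt m}\max_{1\le k\le m}\Big|\sum_{j\le k}\big(\sigma_j(A)-\sigma_j(A')\big)\Big| .
\]
Note that $|\sigma_j(A)-\sigma_j(A')|\le2\sqrt m\,D(A,A')$. We call $A$ \emph{$\beta$-dense} if
\begin{equation}\label{eq:dense}
\sigma_j(A)-\sigma_k(A)\le m^{1/2-3\beta/5}\qquad\text{whenever }0\le k-j\le2m^{1-\beta}.
\end{equation}
This condition excludes isolated outliers but allows square-root edges.

\begin{theorem}[Smoothing inequality]\label{thm:smooth}
For every $\beta\in(0,1)$ there are constants $C$ and $m_0$ with the following property. Let $m\ge m_0$ and $\tau\ge m^{-\beta/10}$, and let $A,A'$ be deterministic $p\times n$ matrices such that $A$ is $\beta$-dense. Then
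\[
\dtv\big(\sigma(A+\sqrt\tau\,\G),\,\sigma(A'+\sqrt\tau\,\G)\big)\le Cm^{3\beta}D(A,A').
\]
\end{theorem}

Replacing finitely many rows is a polynomially small perturbation for $D$ (Lemma~\ref{lem:replace}), and this settles $\Y_J$. For $\G_J$ we generate the noise by Brownian motion and write $F$ as a stochastic integral. The integrand is diagonal in the current singular vectors. These vectors put little mass on $J$, so the rows in $J$ contribute little to the integral.

\subsection{An application to independence testing}\label{sec:test}
Take the iid model as the null hypothesis. Let $P_{1,n}$ be a $p$-value computed from $\bl$ in any measurable way. Let $P_{2,n}$ be a $p$-value that is a nonincreasing function of a maximum-type statistic of fixed order.

\begin{corollary}
Assume {\rm(C1)} and {\rm(C2)}. If $P_{1,n}$ and $P_{2,n}$ are each asymptotically uniform on $[0,1]$, then $(P_{1,n},P_{2,n})$ is asymptotically uniform on $[0,1]^2$.
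\end{corollary}

\begin{proof}
The event $\{P_{2,n}>x\}$ has the form $\{\Xi(B)=0\}$, so Theorem~\ref{thm:main} applies.
\end{proof}

Hence the test that rejects when $\min(P_{1,n},P_{2,n})<1-\sqrt{1-a}$ has asymptotic level $a$, and Fisher's statistic $-2\log(P_{1,n}P_{2,n})$ is asymptotically $\chi^2_4$. For instance, one may combine the largest eigenvalue with the largest rank correlation.

Under the same conditions, one may also look at the eigenvalues before choosing a test. Let $\cE_1,\dots,\cE_k$ be the rejection regions of a fixed number of such maximum-type tests, each of asymptotic level $a$, and let the index $\hat l$ be any measurable function of $\bl$. Then Theorem~\ref{thm:main} gives $\P(\cE_{\hat l})=\sum_l\P(\cE_l\cap\{\hat l=l\})\to a$.

\section{Proofs}\label{sec:proofs}
\emph{From now on $n$ is sufficiently large, and $c,C$ are positive constants that may change between occurrences. They never depend on $n$, $F$ or $\cE$.}

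\subsection{Proof of Theorem~\ref{thm:crit}}
For a bounded function $H$ of $\X$ and $I\subset\{1,\dots,p\}$, let
\[
H_I=\sum_{J\subset I}(-1)^{|I\setminus J|}\E[H\mid\X_J]
\]
be its Hoeffding components. They satisfy $\Cov(F,H)=\sum_{I\ne\emptyset}\E[F_IH_I]$. Put $H=2\cdot\one_\cE-1$.

Suppose first that the rows take finitely many values. We use Bourgain's theorem \cite{Bourgain} in the following form, which is contained in \cite[Theorem~10.47]{OD}: if $\Inf(\cE)\le K+1$, there is a set of indices $T=T(\X)$ with
\[
|T|\le r\qquad\text{and}\qquad\E\Big[\sum_{I\not\subset T}H_I^2\Big]\le\epsilon^2,
\]
where $r$ depends only on $K$ and $\epsilon$. Since $\sum_I\E[F_I^2]\le1$, the Cauchy--Schwarz inequality gives $\E[\sum_{I\not\subset T}|F_IH_I|]\le\epsilon$. For each of the at most $2^r$ nonempty sets $I\subset T$ we have
\[
|H_I|\le2^r,\qquad|F_I|\le2^r\max_{|J|\le r}\big|\E[F\mid\X_J]-\E[F]\big| .
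\]
This proves the claim in the finite case.

In general, take increasing finite partitions of the row space that generate its Borel $\sigma$-field, and let $\mathcal F_l$ record the cells of the $l$th partition containing the rows. Then $\E[F\mid\mathcal F_l]\to F$ in $L^1$, and the indicator of $\{\P(\cE\mid\mathcal F_l)>1/2\}$ tends to $\one_\cE$ in $L^1$. As $p$ is fixed here, the covariance, the total influence and $\Delta_r$ all converge. The influence is eventually at most $K+1$, so the inequality passes to the limit. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}
After transposing if necessary, the matrices are $m\times M$. Fix a measurable $F:\R^m\to[0,1]$ and put
\[
\phi(A)=\E[F(\sigma(A+\sqrt\tau\,\G))],\qquad\psi(s)=\phi\big([\diag(s),0]\big),\quad s\in\R^m .
\]
Both functions are smooth, and $\phi$ is invariant under multiplication by orthogonal matrices on either side. Thus $\phi(A)=\psi(\sigma(A))$, and $\phi([B,0])=\psi(s)$ for every symmetric $B$ with eigenvalues $s$. We have to bound $|\psi(\sigma(A))-\psi(\sigma(A'))|$ uniformly in $F$.

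\subsubsection*{Step 1: divided differences of the gradient}
Let $s$ have distinct coordinates and put $b_j=\partial_j\psi(s)$. For $J\subset\{1,\dots,m\}$ consider the divided difference
\[
b[J]=\sum_{j\in J}\frac{b_j}{\prod_{i\in J\setminus\{j\}}(s_j-s_i)} .
\]
It is classical that such quantities occur in derivatives of spectral functions; see \cite{Sendov}. We claim that
\begin{equation}\label{eq:bessel}
\sum_{|J|=k}b[J]^2\le(2/\tau)^k,\qquad k\ge1 .
\end{equation}
Write $A_s=[\diag(s),0]$ and $F_s=F(\sigma(A_s+\sqrt\tau\,\G))$. For every matrix $V$,
\begin{equation}\label{eq:shift}
\phi(A_s+V)=\E\Big[F_s\exp\Big(\frac{\langle V,\G\rangle}{\sqrt\tau}-\frac{\|V\|_F^2}{2\tau}\Big)\Big].
\end{equation}
In particular $b_j=\tau^{-1/2}\E[F_sG_{jj}]$, and Bessel's inequality gives \eqref{eq:bessel} for $k=1$.

For $i\ne j$ let $V_{ij}$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere, and put $W_{ij}=G_{ij}+G_{ji}$. The variables $W_{ij}$, $i<j$, are independent and normal with variance $2$. Adding $tV_{ij}$ moves the eigenvalues $s_i$ and $s_j$ by $\pm t^2/(s_i-s_j)+O(t^4)$. Differentiating \eqref{eq:shift} twice gives
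\[
2b[\{i,j\}]=\tau^{-1}\E[F_s(W_{ij}^2-2)] .
\]
The variables $W_{ij}^2-2$ are orthogonal with second moment $8$, so \eqref{eq:bessel} holds for $k=2$.

Now let $k\ge3$ and $J=\{j_1<\dots<j_k\}$, put $j_{k+1}=j_1$, and add the cycle $V=\sum_{l=1}^kt_lV_{j_lj_{l+1}}$. The characteristic polynomial of the $J\times J$ block of $A_s+V$ has the form
\[
\chi(x;t_1^2,\dots,t_k^2)-2t_1\cdots t_k,\qquad\chi(x;0)=\prod_{j\in J}(x-s_j).
\]
Near $t=0$ its roots are therefore smooth functions of $t_1^2,\dots,t_k^2$ and $w=t_1\cdots t_k$. At the origin, the root close to $s_j$ has $w$-derivative $2/\prod_{i\in J\setminus\{j\}}(s_j-s_i)$. Hence the coefficient of $t_1\cdots t_k$ in the Taylor expansion of $\phi(A_s+V)$ is $2b[J]$, and \eqref{eq:shift} yields
\[
2b[J]=\tau^{-k/2}\,\E\Big[F_s\prod_{l=1}^kW_{j_lj_{l+1}}\Big].
\]
The products belonging to different sets $J$ are orthogonal with second moment $2^k$. Bessel's inequality completes the proof of \eqref{eq:bessel}.

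\subsubsection*{Step 2: the gradient has small variation}
Put $\ell=\lceil m^{1-\beta}\rceil$ and $d=2m^{1/2-3\beta/5}$. Let $\mathcal D$ be the convex set of all $s$ with $s_1\ge\dots\ge s_m$ and $s_j-s_k\le d$ for $0\le k-j\le2m^{1-\beta}$. We show that on $\mathcal D$
\begin{equation}\label{eq:var}
|b_m|+\sum_{j<m}|b_j-b_{j+1}|\le Cm^{-1/2+2\beta}.
\end{equation}
By continuity we may assume that the coordinates of $s$ are distinct.

Split $\{1,\dots,m\}$ into blocks of consecutive indices whose sizes lie between $\ell$ and $2\ell-1$, and fix a block $I$. The points $s_j$, $j\in I$, span an interval of length at most $d$. Put
\[
\vartheta=d/\sqrt{\tau\ell}\le2m^{-\beta/20},\qquad R=\lceil20/\beta\rceil .
\]
Draw $R+1$ indices from $I$ uniformly without replacement, and let $J_k$ consist of the first $k$. By \eqref{eq:bessel},
\begin{equation}\label{eq:meandd}
\E|b[J_k]|\le(2/\tau)^{k/2}\binom{|I|}{k}^{-1/2}\le C(\tau\ell)^{-k/2},\qquad k\le R+1 .
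\end{equation}
The Newton interpolation polynomial
\[
P(x)=\sum_{k=1}^Rb[J_k]\prod_{i\in J_{k-1}}(x-s_i)
\]
satisfies $P(s_j)=b_j$ for $j\in J_R$, and
\[
b_j-P(s_j)=b[J_R\cup\{j\}]\prod_{i\in J_R}(s_j-s_i),\qquad j\in I\setminus J_R .
\]
On the interval spanned by the block, the supremum of $|P|$ and the total variation of $P$ are at most $C\sum_{k\le R}|b[J_k]|d^{k-1}$. By \eqref{eq:meandd}, this sum has mean at most $C(\tau\ell)^{-1/2}$. Moreover,
\[
\E\Big[\sum_{j\in I}|b_j-P(s_j)|\Big]\le C\ell\,(\tau\ell)^{-1/2}\vartheta^R\le C(\tau\ell)^{-1/2}.
\]
Since the $b_j$ are not random and the $s_j$ are ordered, it follows that
\[
\max_{j\in I}|b_j|+\sum_{j,\,j+1\in I}|b_j-b_{j+1}|\le C(\tau\ell)^{-1/2}.
\]
There are at most $m/\ell$ blocks, and $(m/\ell)(\tau\ell)^{-1/2}\le m^{-1/2+2\beta}$. This proves \eqref{eq:var}.

\subsubsection*{Step 3: conclusion}
We may assume $D(A,A')\le m^{-3\beta}/4$, since otherwise there is nothing to prove. Then $\sigma(A)$ and $\sigma(A')$ both lie in $\mathcal D$. At each point of the segment joining them, summation by parts and \eqref{eq:var} give
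\[
\Big|\sum_jb_j\big(\sigma_j(A)-\sigma_j(A')\big)\Big|\le Cm^{2\beta}D(A,A').
\]
Integrating along the segment finishes the proof. \qed

\subsection{Proof of Theorems~\ref{thm:rows} and~\ref{thm:main}}
Theorem~\ref{thm:main} follows from Theorems~\ref{thm:crit} and~\ref{thm:rows} with $F=\one_{\{\bl\in A\}}$, by letting first $n\to\infty$ and then $\epsilon\to0$. We prove Theorem~\ref{thm:rows}.

\subsubsection*{Step 1: extracting a Gaussian component}
Let $c_1$ be the exponent of Lemma~\ref{lem:replace} and put $\beta=c_1/4$. By Lemma~\ref{lem:heat} with $\theta=2m^{-\beta/10}$, the law of $X$ is within $(np)^{-2}$ in total variation of the law of $a(Y+\sqrt\tau\,G)$, where
\[
m^{-\beta/10}\le\tau\le4m^{-\beta/10}.
\]
Here $Y$ is standardized, with $\alpha$th moment bounded uniformly in $n$. Replacing the law of the entries changes $\Delta_r(F)$ by at most $3/(np)$. So we may assume that $\X=a(\Y+\B_\tau)$, where $\Y$ consists of iid copies of $Y$ and $(\B_t)$ is an independent $p\times n$ matrix of independent standard Brownian motions.

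We regard $F$ as a function of $\sigma(\Y+\B_\tau)$ and put $\phi_t(A)=\E[F(\sigma(A+\B_t))]$. Fix $J$ with $1\le|J|\le r$. By symmetry we may take the first $|J|$ rows. Let $\mathcal G$ be generated by $\Y_J$ and the whole path of the rows $J$ of $\B$. Since the other rows are independent of $\mathcal G$, we have $\E[F\mid\X_J]=\E[F\mid\mathcal G]$.

\subsubsection*{Step 2: conditioning on $\Y_J$}
Let $x$ be a $|J|\times n$ matrix that is regular in the sense of \eqref{eq:regular}, and let $\Y^x$ be $\Y$ with the rows $J$ replaced by $x$. Lemma~\ref{lem:replace} and Theorem~\ref{thm:smooth} show that, with probability $1-O(m^{-c_1})$,
\[
|\phi_\tau(\Y^x)-\phi_\tau(\Y)|\le Cm^{3\beta-c_1}=Cm^{-\beta}.
\]
Taking expectations gives
\begin{equation}\label{eq:stepY}
\big|\E[\phi_\tau(\Y)\mid\mathcal G]-\E[F]\big|\le Cm^{-\beta}\qquad\text{on }\{\Y_J\text{ is regular}\}.
\end{equation}

\subsubsection*{Step 3: singular vectors along the Brownian path}
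Put
\[
\W_t=\big((1+t)^{-1}(\Y+\B_t)(\Y+\B_t)^\top\big)^{1/2},\qquad w=m^{-\beta/80}\sqrt p ,
\]
and let $\nu_i$ be the spectral measure of $\W_0$ at the $i$th coordinate vector. Let $\mathcal A$ be the event, determined by $\Y$, that for all $j\le m$ and $i\in J$
\[
|\sigma_j(\Y)-\sqrt M|\le2\sqrt m,\qquad\nu_i\big([\sigma_j(\Y)-w,\sigma_j(\Y)+w]\big)\le m^{-c}.
\]
By Lemmas~\ref{lem:replace} and~\ref{lem:deloc}, for small $c$,
\begin{equation}\label{eq:A}
\P(\mathcal A^c\mid\mathcal G)=\P(\mathcal A^c\mid\Y_J)\le Cm^{-c}\qquad\text{on }\{\Y_J\text{ is regular}\}.
\end{equation}

For the rest of this step, fix $\Y$ in $\mathcal A$ and take $L^q$ norms, $q\ge2$, with respect to $\B$. We have
\[
(1+t)(\W_t^2-\W_0^2)=\big[\Y\B_t^\top+\B_t\Y^\top+\B_t\B_t^\top-ntI\big]-t(\Y\Y^\top-nI).
\]
On $\mathcal A$ we know that $\|\Y\|\le3\sqrt M$ and $\|\Y\Y^\top-nI\|\le C\sqrt{pM}$. The row space of $\Y$ has dimension at most $p$. Hence the Gaussian bound \eqref{eq:gauss} shows that $\|\Y\B_\tau^\top\|$ and $\|\B_\tau\B_\tau^\top-n\tau I\|$ have $L^q$ norm at most $C_q\sqrt{\tau pM}$. The term in square brackets is a martingale, so Doob's inequality gives
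\[
\|\Gamma\|_q\le C_q\sqrt{\tau pM},\qquad\text{where }\Gamma=\sup_{t\le\tau}\|\W_t^2-\W_0^2\| .
\]
Let $\Gamma'=\sup_{t\le\tau}\|\W_t-\W_0\|$. We use two standard perturbation bounds for the matrix square root. If $n\ge16p$, then $\W_0\succeq\frac12\sqrt n\,I$, and so $\Gamma'\le2\Gamma/\sqrt n$. Otherwise $M\le16p$, and we use $\Gamma'\le\sqrt\Gamma$. In both cases $\|\Gamma'\|_q\le C_q\tau^{1/4}\sqrt p$.

Let $u$ be a unit left singular vector of $\Y+\B_t$ for its $j$th singular value, $j\le m$. By Weyl's inequality, $|(\W_0-\sigma_j(\Y))u|\le2\Gamma'$. So the component of $u$ outside the spectral subspace of $\W_0$ for $[\sigma_j(\Y)-w,\sigma_j(\Y)+w]$ has norm at most $2\Gamma'/w$. Therefore, simultaneously for all $t\le\tau$ and $j\le m$,
\begin{equation}\label{eq:path}
\Big(\sum_{i\in J}u(i)^2\Big)^{1/2}\le\zeta:=\sqrt r\,\big(m^{-c/2}+2\Gamma'/w\big),\qquad\|\zeta\|_q\le C_qm^{-c'},
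\end{equation}
where $c'>0$ does not depend on $q$.

\subsubsection*{Step 4: conditioning on the noise in the rows $J$}
The process $\phi_{\tau-t}(\Y+\B_t)$, $t<\tau$, is a martingale with values in $[0,1]$ that converges to $F$. With $H_t=\nabla\phi_{\tau-t}(\Y+\B_t)$, It\^o's formula gives $F-\phi_\tau(\Y)=U+V$, where
\[
U=\int_0^\tau\big\langle(H_t)_J,d(\B_t)_J\big\rangle,\qquad V=\int_0^\tau\big\langle(H_t)_{J^c},d(\B_t)_{J^c}\big\rangle .
\]
By the Burkholder--Davis--Gundy inequalities, every moment of $\int_0^\tau\|H_t\|_F^2dt$ given $\Y$ is bounded by a constant depending only on its order. The rows $J^c$ of $\B$ remain Brownian when $\Y$ and $\mathcal G$ are included in the initial $\sigma$-field. Thus $\E[V\mid\Y,\mathcal G]=0$.

A rectangular diagonal matrix is fixed by a simultaneous sign change of its $j$th row and column, and by a sign change of a zero row or column. So the gradient of $\phi_{\tau-t}$ at such a matrix is diagonal. By orthogonal invariance, $H_t=\sum_{j\le m}b_ju_jv_j^\top$ for some real $b_j$, where $u_j,v_j$ are singular vectors of $\Y+\B_t$. On $\mathcal A$, \eqref{eq:path} now yields
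\[
\|(H_t)_J\|_F^2=\sum_{j\le m}b_j^2\sum_{i\in J}u_j(i)^2\le\zeta^2\|H_t\|_F^2 .
\]
The Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities, applied given $\Y$, show that $\|U\one_{\mathcal A}\|_q\le C_qm^{-c'}$. Furthermore,
\[
\big|\E[F-\phi_\tau(\Y)\mid\mathcal G]\big|\le\big|\E[U\one_{\mathcal A}\mid\mathcal G]\big|+\P(\mathcal A^c\mid\mathcal G).
\]
Together with \eqref{eq:stepY} and \eqref{eq:A}, this gives
\[
\big\|\one_{\{\Y_J\text{ is regular}\}}\big(\E[F\mid\X_J]-\E[F]\big)\big\|_q\le C_qm^{-c}
\]
for all $q\ge2$, with $c>0$ independent of $q$.

There are at most $p^r$ nonempty sets $J$ with $|J|\le r$, and all $\Y_J$ are regular if $\Y$ is. By Lemma~\ref{lem:regular},
\[
\Delta_r(F)\le Cp^{-\kappa}+C_q\,p^{r/q}m^{-c}.
\]
Since $p\le m^{1/\delta}$, a large enough $q$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rough}}
Let $\X^{(J)}$ arise from $\X$ by resampling the rows in $J$. For a real statistic $Z$ put
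\[
\Theta_r(Z)=\E\Big[\max_{|J|\le r}\E\big[\min\big(1,|Z(\X)-Z(\X^{(J)})|\big)\,\big|\,\X_J\big]\Big].
\]
Since $\X^{(J)}$ is independent of $\X_J$, the quantity $\Delta_r(h(Z_n))$ is at most the sum of $\Theta_r$ over the coordinates of $Z_n$. By Theorem~\ref{thm:crit} it suffices to prove $\Theta_r\to0$ for each coordinate and each $r$. Before doing so, we may change a coordinate by a term that tends to zero in probability.

A linear statistic equals $\sum_jg(\sigma_j(\X))$ with $g(s)=f_l((s^2-M)/\sqrt{np})$. On the interval $|s-\sqrt M|\le2\sqrt m$ we have $|g'|\le Cm^{-1/2}$ and $|g''|\le C/m$, so $g'$ has total variation $O(m^{-1/2})$ there. Summation by parts, as at the end of the proof of Theorem~\ref{thm:smooth}, shows that the statistic is Lipschitz for $D$, with a bounded constant, on matrices whose singular values lie in this interval. Lemmas~\ref{lem:regular} and~\ref{lem:replace} give $\Theta_r=O(m^{-c})$.

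For $\lambda_1$, choose $\eta>0$ with $\alpha(1/2-\eta)>2$. Let $\hat\X$ have as entries the standardized versions of $X_{it}\one_{\{|X_{it}|\le n^{1/2-\eta}\}}$. With probability tending to one, no entry is truncated. The truncated variables have mean $o(n^{-3/2})$ and variance $1+o(n^{-1})$. So $n^{2/3}\lambda_1$ may be replaced by $n^{-1/3}\sigma_1(\hat\X)^2$.

The entries of $\hat\X$ are bounded by $2n^{1/2-\eta}$. By the norm bound and eigenvector delocalization in \cite[Lemma~3.11]{DY}, for every $L$ we have, with probability $1-O(n^{-L})$,
\[
\sigma_1(\hat\X)^2\le Cn\qquad\text{and}\qquad\max_iu(i)^2\le n^{-3/4},
\]
where $u$ is the top left singular vector. Applying $\hat\X_{J^c}$ to the top right singular vector gives
\[
\sigma_1(\hat\X)^2\Big(1-\sum_{i\in J}u(i)^2\Big)\le\sigma_1(\hat\X_{J^c})^2\le\sigma_1(\hat\X)^2 .
\]
The middle term does not involve the rows in $J$. Hence resampling them changes the statistic by $O(n^{-1/12})$, outside an event of probability $O(n^{-L})$. We conclude that $\Theta_r\le Cn^{-1/12}+Cp^rn^{-L}\to0$ for $L>r$. \qed

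\subsection{Proof of Proposition~\ref{prop:counter}}
There is a compact perfect set $\mathcal C\subset\R$ whose elements are algebraically independent over $\mathbb Q$ \cite{Myc}. Let $Z$ have an atomless law on $\mathcal C$, with mean $a$ and standard deviation $b$, and put $X=(Z-a)/b$. The field $\mathbb Q(a,b)$ has transcendence degree at most two. After removing at most two points, $\mathcal C$ is therefore algebraically independent over this field. Thus $X$ lies almost surely in a Borel set $\mathcal C'$ that is algebraically independent over $\mathbb Q$.

Let $\Omega$ be the Borel set of matrices with pairwise distinct entries in $\mathcal C'$. It has probability one. On $\Omega$, the number
\[
n^2\tr(\bS^2)=\sum_{i,j,t,u}X_{it}X_{jt}X_{ju}X_{iu}
\]
determines the right-hand side as a formal polynomial in the elements of $\mathcal C'$. Its monomials $x^4$ reveal the set of entries. Its monomials $x^2y^2$ reveal which pairs of entries share a row or a column. The maximal cliques of this relation are the rows and the columns, and they can be told apart because $p\ne n$. So $\tr(\bS^2)$ determines $\X$ up to permutations of rows and of columns.

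Consequently $\Omega\cap\{\max_{i<j}S_{ij}\le x\}$ and its complement in $\Omega$ have disjoint images under $\tr(\bS^2)$. These images are analytic sets, and Lusin's separation theorem provides the Borel set $A$. \qed

\section{Auxiliary results}\label{sec:aux}

In Lemmas~\ref{lem:rigid}--\ref{lem:deloc} we assume $n^\delta\le p\le n^{1/\delta}$. The $p\times n$ matrix $\Y$ has iid entries with mean zero, variance one and $\alpha$th absolute moment at most $K_0$, where $\alpha>4$. Their law may depend on $n$. Unless stated otherwise, exponents $c$ depend only on $\alpha$ and $\delta$, while constants $C$ may also depend on $K_0$ and $r$. We write $P_v(t)=v/(\pi(t^2+v^2))$ for the Poisson kernel.

We recall from \cite{DS} that a $p\times n$ matrix $\G$ with iid standard normal entries satisfies
\begin{equation}\label{eq:gauss}
\P\Big(\max_{j\le m}|\sigma_j(\G)-\sqrt M|>\sqrt m+t\Big)\le2e^{-t^2/2},\qquad t\ge0,
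\end{equation}
for all $p$ and $n$. The first lemma is a weak form of rigidity. Its proof uses standard methods, and we include it in order to cover all ratios $p/n$.

\begin{lemma}\label{lem:rigid}
There are deterministic numbers $\gamma_j\in[\sqrt M-\sqrt m,\sqrt M+\sqrt m]$, $j\le m$, such that $|\gamma_j-\gamma_k|\le C\sqrt m\,(|j-k|/m)^{2/3}$ and
\[
\P\Big(\max_j|\sigma_j(\Y)-\gamma_j|>m^{1/2-c}\Big)\le Cm^{-c}.
\]
\end{lemma}

\begin{proof}
We may assume that $\Y$ is $m\times M$. Put $y=\sqrt{m/M}$ and $w_j=(\sigma_j(\Y)-\sqrt M)/\sqrt m$.

\emph{The edges.} We first show that $\max_j|w_j|\le1+m^{-c}$ with probability $1-O(m^{-c})$. We use the spectrum universality theorem for unbounded summands in \cite[Section~2.2.1]{BvH}. Let $Z=Z_0+\sum_lZ_l$ be a symmetric $d\times d$ matrix, with $Z_0$ deterministic and the $Z_l$ symmetric, independent and centered. Put
\[
\varsigma^2=\|\E[(Z-Z_0)^2]\|,\quad\varsigma_*^2=\sup_{|u|=|v|=1}\E[|\langle u,(Z-Z_0)v\rangle|^2],\quad\bar R^2=\E\big[\max_l\|Z_l\|^2\big].
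\]
Let $t\ge0$ and $R\ge(\bar R\varsigma)^{1/2}+\sqrt2\bar R$. Outside an event of probability at most $de^{-t}+\bar R^2/R^2$, the spectrum of $Z$ is within Hausdorff distance
\begin{equation}\label{eq:bvh}
C\big(\varsigma_*t^{1/2}+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt\big)
\end{equation}
of the spectrum of a Gaussian matrix with the same mean and covariance. We take $t=2\log d$ and define $\omega>0$ by $4\omega=1/2-2/\alpha$.

Suppose that $M\le m^{1+\omega/3}$. Put $a=m^{1/2-\omega/7}$ and
\[
Z=\begin{pmatrix}aI_m&\Y\\ \Y^\top&-aI_M\end{pmatrix},
\]
with one summand for each entry of $\Y$. Then $\varsigma=\sqrt M$, $\varsigma_*\le2$ and $\bar R\le CM^{1/2-4\omega}$. For $R=M^{1/2-\omega}$, the bound \eqref{eq:bvh} is $O(M^{1/2-\omega/3}\log M)$, which is less than $a$. The positive eigenvalues of $Z$ are $(a^2+\sigma_j(\Y)^2)^{1/2}$, and all others are at most $-a$. Hence every $\sigma_j(\Y)$ is within $2a$ of a singular value of a standard Gaussian matrix, and \eqref{eq:gauss} applies.

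Suppose next that $M>m^{1+\omega/3}$. Take $Z=\Y\Y^\top-MI$, with one summand for each column. Then $\varsigma\le C\sqrt{mM}$ and $\varsigma_*\le C\sqrt M$. The Marcinkiewicz--Zygmund inequality of order $\alpha/2$, applied to the squared column norms, gives
\[
\bar R\le C(m+M^{2/\alpha}\sqrt m)\le C\sqrt{mM}\,m^{-\omega/6}.
\]
For $R=\sqrt{mM}\,m^{-\omega/24}$, the bound \eqref{eq:bvh} is $O(\sqrt{mM}\,m^{-c})$. The Gaussian matrix has independent entries on and above the diagonal, with variance $M$ off the diagonal and $O(M)$ on it. Its norm is at most $\sqrt M(2\sqrt m+C\sqrt{\log m})$ with probability $1-O(1/m)$ \cite{DS}. So $|\sigma_j(\Y)^2-M|\le2\sqrt{mM}(1+m^{-c})$. Since $y\le m^{-\omega/6}$, the claim follows.

\emph{The bulk.} The eigenvalues of $H=(\Y\Y^\top-MI)/\sqrt{mM}$ are $h_j=2w_j+yw_j^2$, and $1+yh_j\ge0$. On this scale the Mar\v cenko--Pastur law $\rho$ has density
\[
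\frac{\sqrt{4-(h-y)^2}}{2\pi(1+yh)}\le\frac C{\sqrt{h-y+2}},\qquad|h-y|<2 .
\]
Its Stieltjes transform $g_0$ solves $(1+yz)g_0^2+(z+y)g_0+1=0$; see \cite{BS}. Let $\bar\rho$ be the expected empirical spectral distribution of $H$, with Stieltjes transform $g(z)=\E[((H-z)^{-1})_{11}]$. Let $|z|\le6$ and $0<v=\Im z\le1$.

Write $b$ for the first row of $\Y$, as a column vector, and $\Y'$ for the remaining rows. Let $H'$ be the corresponding minor of $H$. The Schur complement formula gives
\[
1/((H-z)^{-1})_{11}=H_{11}-z-b^\top Qb,\qquad Q=(mM)^{-1}\Y'^\top(H'-z)^{-1}\Y' .
\]
Apart from zeros, the eigenvalues of the normal matrix $Q$ are $m^{-1}(y+(1+yz)/(h-z))$, where $h$ runs through the eigenvalues of $H'$. Hence $H_{11}$ and $b^\top Qb-\tr Q$ are $O(m^{-1/2}v^{-1})$ in $L^2$. By interlacing and the Efron--Stein inequality, so is $\tr Q-y-(1+yz)g$. Multiplying by $((H-z)^{-1})_{11}$ and taking expectations, we obtain
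\[
(1+yz)g^2+(z+y)g+1=O(m^{-1/2}v^{-2}).
\]
The left side equals $(g-g_0)[(1+yz)(g+g_0)+z+y]$. The function
\[
(1+yz)g+y=\int\frac{1+yh}{h-z}\,\bar\rho(dh)
\]
has nonnegative imaginary part, and the same is true with $g_0$. So the square bracket has imaginary part at least $v$, and $|g-g_0|\le Cm^{-1/2}v^{-3}$.

Take $v=m^{-1/8}$. Let $\chi:\R\to[0,1]$ be supported in $[-4,5]$ with Lipschitz constant $m^{1/12}$. Then $\sup|\chi-\chi*P_v|\le Cm^{-1/24}\log m$ and
\[
\int\chi*P_v\,d(\bar\rho-\rho)=\frac1\pi\int\chi(E)\,\Im(g-g_0)(E+\ii v)\,dE=O(m^{-1/8}).
\]
The law $\rho$ is supported in $[-2,3]$ and gives mass $O(m^{-1/24})$ to intervals of length $m^{-1/12}$. Approximating indicators by such functions $\chi$, we find that the distribution functions of $\bar\rho$ and $\rho$ differ by $O(m^{-1/25})$. Changing one row of $\Y$ changes the eigenvalue counting function by at most one. The bounded differences inequality, applied at the $j/m$-quantiles of $\rho$, shows that the same bound holds for the empirical distribution function of the $h_j$ with probability $1-O(1/m)$.

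In the variable $w$, the law $\rho$ has density
\[
\frac{\sqrt{(1-w^2)((2+yw)^2-y^2)}}{\pi(1+yw)}\ge\frac{\sqrt{1-w^2}}\pi,\qquad|w|<1 .
\]
So a subinterval of $[-1,1]$ of mass $\mu$ has length at most $C\mu^{2/3}$. Let $w_j^*\in[-1,1]$ be the point with mass $j/m$ above it, and put $\gamma_j=\sqrt M+\sqrt m\,w_j^*$. Both assertions now follow from the edge and bulk estimates.
\end{proof}

Put $\kappa=(\alpha-4)/(2\alpha+4)$. A matrix $x$ with rows $x_i\in\R^n$ is called \emph{regular} if, for all $i$ and $j$,
\begin{equation}\label{eq:regular}
\big|\langle x_i,x_j\rangle-n\one_{\{i=j\}}\big|\le\sqrt n\,p^{1/2-\kappa},\quad\Big|\sum_tx_{it}\Big|\le\sqrt n\,p^{1/2-\kappa},\quad\sum_tx_{it}^4\le np^{1-2\kappa}.
\end{equation}

\begin{lemma}\label{lem:regular}
The matrix $\Y$ is regular with probability $1-O(p^{-\kappa})$.
\end{lemma}

\begin{proof}
Put $L=p^{1/2-\kappa}$, so that $L^{\alpha/2}=p^{1+\kappa}$. By the Markov and Marcinkiewicz--Zygmund inequalities, the first condition fails with probability $O(L^{-\alpha/2})$ if $i=j$ and $O(L^{-\alpha})$ if $i\ne j$. The second fails with probability $O(L^{-\alpha})$. The variable $n^{-1}\sum_tY_{it}^4$ is bounded in $L^{\alpha/4}$, so the third fails with probability $O(L^{-\alpha/2})$. A union bound concludes the proof.
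\end{proof}

\begin{lemma}\label{lem:perm}
Let $n\ge4$, let $Q$ be a complex symmetric $n\times n$ matrix and let $a\in\R^n$. Put $\bar a=n^{-1}\sum_ta_t$ and $\mu_4=n^{-1}\sum_ta_t^4$. If $w$ is a uniformly random permutation of $a$, then
\[
\big\|w^\top Qw-n^{-1}|a|^2\tr Q\big\|_2\le C\sqrt{\mu_4}\,\|Q\|_F+Cn\bar a^2\|Q\| .
\]
\end{lemma}

\begin{proof}
Exchangeable real variables $\xi_1,\dots,\xi_n$ with sum zero satisfy
\begin{equation}\label{eq:exch}
\E\Big[\Big|\sum_tc_t\xi_t\Big|^2\Big]\le2\,\E[\xi_1^2]\sum_t|c_t|^2 .
\end{equation}
Suppose first that $\bar a=0$. Applying \eqref{eq:exch} to $\xi_t=w_t^2-|a|^2/n$ bounds the diagonal part. For the off-diagonal part, multiply $\sum_tw_t=0$ by $w_1^2w_2$ and by $w_1w_2w_3$ and take expectations. With H\"older's inequality this gives
\[
\E[w_1^2w_2^2]\le\mu_4,\qquad|\E[w_1^2w_2w_3]|\le C\mu_4/n,\qquad|\E[w_1w_2w_3w_4]|\le C\mu_4/n^2 .
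\]
In the expansion of $\E[|\sum_{t\ne u}Q_{tu}w_tw_u|^2]$, the coefficients of these three moments are at most $2\|Q\|_F^2$, $4n\|Q\|_F^2$ and $n^2\|Q\|_F^2$ in absolute value. This proves the centered case.

In general, write $w=w'+\bar ae$ with $e=(1,\dots,1)^\top$. Centering increases $\mu_4$ by a factor of at most $16$. The terms $\bar a^2e^\top Qe$ and $\bar a^2\tr Q$ are bounded by $n\bar a^2\|Q\|$. By \eqref{eq:exch}, the cross term $2\bar ae^\top Qw'$ has $L^2$ norm at most $C|\bar a|\sqrt n\,\mu_4^{1/4}\|Q\|\le C(n\bar a^2+\sqrt{\mu_4})\|Q\|$.
\end{proof}

For the next three lemmas, fix $r$ and a deterministic regular $r\times n$ matrix $x$. All bounds are uniform in $x$. Let $\Y_0$ consist of the last $p-r$ rows of $\Y$, and let $\Y^x$ be obtained by placing $x$ above $\Y_0$. For $z=E+\ii v$ with $v>0$, define
\[
\mathcal R(z)=z(\Y_0^\top\Y_0-z^2)^{-1},\qquad\Sigma_x(z)=-zI_r-x\mathcal R(z)x^\top,\qquad\Sigma_*(z)=-z-\tr\mathcal R(z).
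\]
Write $\mathcal H(A)=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. Then $\mathcal R(z)$ is the lower right block of $(\mathcal H(\Y_0)-z)^{-1}$. So $\|\mathcal R(z)\|\le1/v$ and $\Im\Sigma_x(z)\preceq-vI_r$. By the Schur complement formula, $\Sigma_x(z)^{-1}$ is the upper left $r\times r$ block of $(\mathcal H(\Y^x)-z)^{-1}$, and
\begin{equation}\label{eq:det}
\det(\mathcal H(\Y^x)-z)=\det(\mathcal H(\Y_0)-z)\det\Sigma_x(z).
\end{equation}

\begin{lemma}\label{lem:schur}
Fix $C_0>0$. If $|E-\sqrt M|\le C_0\sqrt m$ and $0<v\le\sqrt m$, then
\[
\E\|\Sigma_x(z)-\Sigma_*(z)I_r\|\le Cp^{1-\kappa}/v ,
\]
where $C$ may also depend on $C_0$.
\end{lemma}

\begin{proof}
The matrix $Q=\mathcal R(z)+z^{-1}I$ vanishes on the kernel of $\Y_0$. It has rank at most $m$ and norm at most $2/v$. We have
\[
\Sigma_x-\Sigma_*I_r=\frac{xx^\top-nI_r}z-\frac{xx^\top-nI_r}n\tr Q-\Big(xQx^\top-\frac{xx^\top}n\tr Q\Big).
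\]
If $M\ge4C_0^2m$ then $|z|\ge\sqrt M/2$, and in any case $|z|\ge v$. Hence $|z|\ge v\sqrt{M/m}/C$. By \eqref{eq:regular}, the first two terms have norm at most $C\sqrt m\,p^{1/2-\kappa}/v$.

The columns of $\Y_0$ are exchangeable, so the law of the third term is unchanged if the columns of $x$ are permuted uniformly and independently of $\Y_0$. Apply Lemma~\ref{lem:perm} to the vectors $x_i\pm x_j$, given $\Y_0$. By polarization, the expected norm of the third term is at most $C(\sqrt m\,p^{1/2-\kappa}+p^{1-2\kappa})/v$. It remains to use $m\le p$.
\end{proof}

\begin{lemma}\label{lem:replace}
There is $c_1=c_1(\alpha,\delta)\in(0,1)$ such that, for each fixed $\beta\in(0,c_1]$, the following holds with probability $1-O(m^{-c_1})$. We have $D(\Y^x,\Y)\le m^{-c_1}$, both $\Y^x$ and $\Y$ are $\beta$-dense, and all their singular values lie within $2\sqrt m$ of $\sqrt M$.
\end{lemma}

\begin{proof}
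It suffices to prove the bound on $D$. Indeed, for small $c_1$, this bound and Lemma~\ref{lem:rigid} place the $j$th singular values of both matrices within $3m^{1/2-c_1}$ of $\gamma_j$. The left side of \eqref{eq:dense} is then $O(m^{1/2-2\beta/3})$. By Lemma~\ref{lem:regular}, we may condition on the first $r$ rows of $\Y$ being equal to a regular matrix $x'$.

Suppose first that $n\le p^{1-\kappa/2}$. By Lemma~\ref{lem:rigid} applied to $\Y_0$, with probability $1-O(m^{-c})$ we have $\sigma_j(\Y^x)\ge\sigma_j(\Y_0)\ge\sqrt p/2$ for all $j$. Then
\[
\sum_j|\sigma_j(\Y^x)-\sigma_j(\Y_0)|\le\frac1{\sqrt p}\sum_j\big(\sigma_j(\Y^x)^2-\sigma_j(\Y_0)^2\big)=\frac{\|x\|_F^2}{\sqrt p}\le C\sqrt m\,p^{-\kappa/4}.
\]
The same holds for $x'$, which settles this case.

Now let $n>p^{1-\kappa/2}$, so that $p^{1-\kappa}\le m^{1-\kappa/2}$. We first locate the singular values roughly. If $p>n$, then
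\[
\|(\Y^x)^\top\Y^x-pI\|\le\|\Y_0^\top\Y_0-pI\|+\|x\|_F^2 .
\]
If $p\le n$, then
\[
\|\Y^x(\Y^x)^\top-nI\|\le\|\Y_0\Y_0^\top-nI\|+\|xx^\top-nI\|+\|x\Y_0^\top\|_F .
\]
In the latter case, $\|x\Y_0^\top\|_F^2$ is a sum of $p-r$ iid terms with mean $O(n)$ and variance $O(n^2)$. By Chebyshev's inequality, Lemma~\ref{lem:rigid} and \eqref{eq:regular}, both right sides are $O(\sqrt{np})$ with probability $1-O(m^{-c})$. With this probability, the singular values of $\Y^x$ and $\Y^{x'}$ lie in
\[
\mathcal J=[\sqrt M-C_0\sqrt m,\sqrt M+C_0\sqrt m]
\]
for a suitable constant $C_0$.

Let $\xi(t)$ be the number of eigenvalues of $\mathcal H(\Y^x)$ above $t$, minus the same number for $\mathcal H(\Y^{x'})$. By interlacing with $\mathcal H(\Y_0)$, we have $|\xi|\le r$. For $\Im z>0$,
\begin{equation}\label{eq:ssf}
\int\frac{\xi(t)}{t-z}\,dt=\int_0^1\tr\big[(\theta\Sigma_x+(1-\theta)\Sigma_{x'})^{-1}(\Sigma_x-\Sigma_{x'})\big]\,d\theta .
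\end{equation}
Indeed, by \eqref{eq:det} both sides are analytic logarithms of $\det\Sigma_x/\det\Sigma_{x'}$, and both vanish as $z\to\ii\infty$. The inverse in \eqref{eq:ssf} has norm at most $1/v$. Take $v=m^{1/2-\kappa/6}$ and pass to imaginary parts. Lemma~\ref{lem:schur} gives
\[
\E|\xi*P_v(E)|\le Cp^{1-\kappa}/v^2\le Cm^{-\kappa/6},\qquad E\in\mathcal J .
\]
For an interval $I\subset\mathcal J$ we have $\int|\one_I-\one_I*P_v|\le Cv\log m$. Hence
\begin{equation}\label{eq:xi}
\E\Big[\sup_{I\subset\mathcal J}\Big|\int_I\xi\Big|\Big]\le\int_{\mathcal J}\E|\xi*P_v(E)|\,dE+Cv\log m\le Cm^{1/2-\kappa/6}\log m .
\end{equation}
When all singular values lie in $\mathcal J$, we have for every $E\ge0$
\[
\sum_j(\sigma_j(\Y^x)-E)_+-\sum_j(\sigma_j(\Y^{x'})-E)_+=\int_{[E,\infty)\cap\mathcal J}\xi .
\]
Moreover, $\sum_{j\le k}\sigma_j=\min_{E\ge0}\{kE+\sum_j(\sigma_j-E)_+\}$ for any matrix. So $\sqrt m\,D(\Y^x,\Y^{x'})$ is at most the supremum in \eqref{eq:xi}, and Markov's inequality finishes the proof.
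\end{proof}

\begin{lemma}\label{lem:deloc}
Fix $\theta>0$ and put $w=m^{-\theta}\sqrt p$. Let $\nu_i$ be the spectral measure of $(\Y^x(\Y^x)^\top)^{1/2}$ at the $i$th coordinate vector. There is $c=c(\alpha,\delta,\theta)>0$ such that, with probability $1-O(m^{-c})$,
\[
\nu_i\big([\sigma_j(\Y^x)-w,\sigma_j(\Y^x)+w]\big)\le m^{-c}\qquad\text{for all }i\le r\text{ and }j\le m .
\]
\end{lemma}

\begin{proof}
Decreasing $\theta$ strengthens the claim, so let $\theta\le\min(c_1,\kappa/5)$. We work on the event of Lemma~\ref{lem:replace} with $\beta=5\theta/6$.

If $p\ge nm^\theta$, all the intervals lie in $[\sqrt p/2,\infty)$. Since $\int s^2\nu_i(ds)=|x_i|^2$, their mass is at most $4|x_i|^2/p\le8m^{-\theta/2}$.

Otherwise $p\le m^{1+\theta}$, and $w\le v:=m^{1/2-\theta/2}=m^{1/2-3\beta/5}$. Choose a $v$-net of the interval $[\sqrt M-2\sqrt m,\sqrt M+2\sqrt m]$ with $O(m^{\theta/2})$ points. By Lemma~\ref{lem:schur} and Markov's inequality,
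\[
\|\Sigma_x(E+\ii v)-\Sigma_*(E+\ii v)I_r\|\le v
\]
at all net points $E$, except with probability $O(m^{\theta/2}p^{1-\kappa}/v^2)=O(m^{-\kappa/2})$.

Given $j$, take a net point $E$ within $v$ of $\sigma_j(\Y^x)$, and put $z=E+\ii v$ and $\mathcal I=[E-2v,E+2v]$. Since $\Y^x$ is $\beta$-dense, $\mathcal I$ contains at least $m^{1-\beta}$ of its singular values. By interlacing, it contains at least $m^{1-\beta}-r$ eigenvalues of $(\Y_0^\top\Y_0)^{1/2}$. For real $s$,
\[
\Im\frac z{s^2-z^2}=\frac12\Im\Big(\frac1{s-z}+\frac1{-s-z}\Big)\ge\frac{\one_{\mathcal I}(s)}{10v}.
\]
It follows that
\[
-\Im\Sigma_x(z)\succeq\big(\Im\tr\mathcal R(z)\big)I_r\succeq\frac{m^{1-\beta}-r}{10v}I_r ,
\]
and so $\|\Sigma_x(z)^{-1}\|\le Cvm^{\beta-1}$. On the other hand, $(\Sigma_x(z)^{-1})_{ii}=\int z(s^2-z^2)^{-1}\nu_i(ds)$. Therefore
\[
\nu_i(\mathcal I)\le10v\|\Sigma_x(z)^{-1}\|\le Cv^2m^{\beta-1}=Cm^{-\theta/6}.
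\]
The interval in the statement is contained in $\mathcal I$.
\end{proof}

The last lemma is a version of the reverse heat flow of \cite{EPRSY}.

\begin{lemma}\label{lem:heat}
Assume {\rm(C2)} and $\E[|X|^\alpha]<\infty$ for some $\alpha>4$. For every $L\ge1$ there are $C$ and $K_0$ with the following property. For all small $\theta>0$ there exist $a>0$, $\tau\in[\theta/2,2\theta]$ and a random variable $Y$ with mean zero, variance one and $\E[|Y|^\alpha]\le K_0$, such that
\[
\dtv\big(X,a(Y+\sqrt\tau\,G)\big)\le C\theta^L,
\]
where $G$ is standard normal and independent of $Y$.
\end{lemma}

\begin{proof}
All derivatives of $f$ vanish almost everywhere on $\{f=0\}$, so they are integrable by (C2). Let $\varphi_\theta$ be the centered normal density with variance $\theta$. Put $k=2\lceil L\rceil+2$ and
\[
h_\theta=\sum_{j<k}\frac{(-\theta/2)^j}{j!}f^{(2j)} .
\]
Then $\int h_\theta=1$, and the heat equation gives
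\[
\frac d{d\theta}(\varphi_\theta*h_\theta)=\frac{(-\theta/2)^{k-1}}{2(k-1)!}\,\varphi_\theta*f^{(2k)} .
\]
Hence $\int|\varphi_\theta*h_\theta-f|\le C\theta^k$.

By (C2), $\E[|h_\theta(X)/f(X)-1|^k]\le C\theta^k$. So the integral of $|h_\theta|$ over $\{|h_\theta-f|>f/2\}$ is $O(\theta^k)$. Setting $h_\theta$ to zero on this set and normalizing, we obtain a probability density that is bounded by $2f$ and lies within $O(\theta^k)$ of $h_\theta$ in $L^1$. Let $Z$ have this density and be independent of $G$. Then
\[
\E[|Z|^\alpha]\le2\,\E[|X|^\alpha],\qquad\dtv(X,Z+\sqrt\theta\,G)\le C\theta^k .
\]
The fourth moments are bounded, so the Cauchy--Schwarz inequality gives $|\E[Z]|\le C\theta^{k/2}$ and $\Var(Z)=1+O(\theta)$. Subtracting $\E[Z]$ changes the law of $Z+\sqrt\theta\,G$ by at most $|\E[Z]|/\sqrt\theta\le C\theta^L$ in total variation. It remains to put $a^2=\Var(Z)$, $Y=(Z-\E[Z])/a$ and $\tau=\theta/a^2$.
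\end{proof}

\end{document}
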